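# The Price of Reusing the Calibration Fold in Group-Clustered Conformal Inference: Sharp Rates for Black-Box Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-clustered conformal inference pools small protected groups so that coverage error depends on the size of a cluster. Gao, Gilbert & Han (2025) state such a guarantee while learning the clusters on the calibration fold. We determine what can be guaranteed in this situation by a procedure that sees the clusters but not the rule that produced them. Consider $M$ groups with $n\ge3$ continuous scores each, no covariate shift, and a fixed number $K$ of balanced clusters, each containing identically distributed groups. For large $M$, the minimax coverage error of threshold prediction sets has order $(nM)^{-1/2}$ for $K=1$, $n^{-1/2}M^{-1/4}$ for $K=2$, $\{n\min(n,\log M)\}^{-1/2}$ for $K=3$, and $n^{-1/2}$ for $K\ge4$. From four clusters on, the best rate is that of calibrating a group alone. We also find the sharp rate when fresh labels are available or the rule leaks limited information. The lower bounds persist with unlimited unlabeled surrogates, provided these do not determine the coverage indicator. Finally, we give an example with identical groups in which exact $k$-means causes undercoverage of order $n^{-1/2}$.

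## 1. Introduction

Fair uncertainty quantification requires prediction sets that cover well in every protected group. Calibrating each group separately (Vovk, 2012) achieves this on average, but a group with $n$ labels has a realized coverage error of order $n^{-1/2}$. Clustering offers a remedy: groups with similar score distributions can share a threshold and its sampling error.

The SAGCCI framework of Gao, Gilbert & Han (2025) combines this idea with surrogate outcomes. Their Theorem 4.6 bounds undercoverage by three terms: the Kolmogorov–Smirnov (KS) diameter $\epsilon$ of a cluster, the inverse square root of its sample size, and a product of nuisance errors. Only the KS property of the clustering enters the bound. This generality is attractive, because practical clusterings mix algorithms, domain knowledge and human judgment.

However, their Algorithm 1 learns the clusters from the same scores that set the thresholds. A cluster may then collect groups whose scores were low by chance, even when $\epsilon=0$. Its size does not average this error away. We ask whether a better calibration step can remove the error, and how much of the gain from pooling survives.

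**Our contributions.** We work with $M$ equally sized groups, continuous scores, no covariate shift, and a fixed number $K$ of balanced clusters.

1. **An example.** With exact $k$-means, the SAGCCI threshold can undercover a constant fraction of groups by order $n^{-1/2}$, however large $M$ is (Proposition 4.3).
2. **A lower bound.** For procedures that do not know the clustering rule, the $M$ groups are worth at most $M$, $\sqrt M$, $\min(n,\log M)$ and $1$ groups, up to constants, when $K=1$, $2$, $3$ and $K\ge4$ (Theorem 4.4).
3. **Matching procedures.** All four rates are attained, with an additional error $O(\epsilon)$ for inhomogeneous clusters (Theorem 4.5). The procedure for $K=2$ needs to know $\epsilon$.

Both theorems also allow fresh labels and a limit on the information used by the clustering rule.

## 2. Related work in inference after clustering

Ding et al. (2023) introduced clustered conformal prediction with a KS-based guarantee, using separate data for clustering and calibration. Bashari et al. (2025) allow borrowed scores to be selected using the calibration data, with worst-case bounds based on the target sample's own order statistics. Aldirawi & Guo (2026) study limits of group-conditional calibration for given groups.

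The bias from testing estimated clusters is well known. Gao, Bien & Witten (2024) and Chen & Witten (2023) correct it by conditioning on the output of a known algorithm. We follow Berk et al. (2013) in asking for validity under an unspecified selection rule. Russo & Zou (2016) bound the bias of selected averages by mutual information, and our bound for the uncorrected threshold is a direct application of their method. Our lower bound applies to every correction as well.

Three familiar ideas appear in the proofs. The exponent $1/4$ is the usual detection rate for overdispersion in mixtures (Chen, 1995). A logarithmic rate caused by selection with bounded likelihood ratios appears in the missing-data model of Ma et al. (2024). Our four-cluster construction uses a swap symmetry like that of knockoffs (Candès et al., 2018). To our knowledge, the minimax rates below and their dependence on $K$ are new.

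## 3. Preliminaries

### 3.1. Notations

Let $W=(X,S)$ collect covariates and surrogates, let $Y$ be the outcome, and let $R=R(W,Y)$ be a score trained on separate data. Group $z\in\{1,\dots,M\}$ supplies a sample $O_z$ of $n$ independent labeled observations from a law $P_z$. It may also supply any number of unlabeled observations. All samples are independent.

Write $F_z$ for the score CDF of group $z$, and $\tau=1-\alpha$. The set $\{y:R(W,y)\le r\}$ has coverage $F_z(r)$ in group $z$. For a set $A$ of groups, let $\widehat F_A$ be the pooled empirical CDF and $\bar F_A$ the average of the true CDFs. The pooled threshold is
$$\widehat q_A=\inf\{r:\widehat F_A(r)\ge\tau\}.$$

### 3.2. Clustering rules and calibration procedures

A *clustering rule* is any randomized map from $(O_1,\dots,O_M)$ to an assignment $\widehat h$ of the groups to $K$ clusters. It may incorporate outside knowledge about the groups. Its *leakage* is the mutual information between $\widehat h$ and $(O_1,\dots,O_M)$.

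Once $\widehat h$ is fixed, we may collect $H\ge0$ fresh labeled observations per cluster, each from a uniformly drawn member. A *calibration procedure* sees all the data and $\widehat h$, but not the rule. It returns a threshold $\widehat r_z$ for each group.

### 3.3. Accuracy notion in coverage

Let $\mathcal E_\epsilon$ be the event that every cluster has at least $M/(2K)$ groups, and that $\|F_z-F_{z'}\|_\infty\le\epsilon$ whenever $z$ and $z'$ share a cluster. A procedure has *accuracy* $t$ at level $\delta$ if
$$P\Big(\mathcal E_\epsilon\ \text{ and }\ \max_z|F_z(\widehat r_z)-\tau|>t\Big)\le\delta$$
for all laws and rules allowed by Section 4.1. The criterion is two-sided because infinite thresholds satisfy any one-sided guarantee.

## 4. Calibration after same-fold clustering

### 4.1. Assumptions

**Assumption 4.1.** We have $n\ge3$, and each $F_z$ is continuous. Within a group, labeled, unlabeled and test subjects have the same law.

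This is a favorable case of the SAGCCI model, with a constant propensity score and no covariate shift.

**Assumption 4.2.** The leakage is at most a known $L\in[0,\infty]$.

The value $L=0$ describes clustering on separate data, and $L=\infty$ imposes no restriction. SAGCCI corresponds to $L=\infty$ and $H=0$.

Our results are expressed through the effective sample size
$$N_{\rm eff}=H+nM_K+\frac{nM}{1+L},$$
where $M_K$ is given in Table 1.

*Table 1. Effective number of groups, and minimax error when $\epsilon=0$, $H=0$ and $L=\infty$.*

| Clusters | $M_K$ | Minimax coverage error |
|---|---|---|
| $K=1$ | $M$ | $(nM)^{-1/2}$ |
| $K=2$ | $\sqrt M$ | $n^{-1/2}M^{-1/4}$ |
| $K=3$ | $\min(n,\log M)$ | $\{n\min(n,\log M)\}^{-1/2}$ |
| $K\ge4$ | $1$ | $n^{-1/2}$ |

### 4.2. Undercoverage after $k$-means

Suppose $W$ is uninformative, the propensity score is known, and the localized regressions of SAGCCI equal their true value $\tau$. Its estimating equation then returns $\widehat q_C$ for each cluster $C$.

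**Proposition 4.3.** *Embed each group by its empirical quantiles at fixed levels $0<u_1<\dots<u_d=\tau$. Let $\widehat h$ minimize the $k$-means criterion with a fixed $K\ge2$. There are a continuous CDF $F$ and a constant $c>0$ with the following property. If $F_z=F$ for all $z$, then with probability tending to one as $n,M\to\infty$, some cluster $C$ satisfies*
$$|C|\ge cM\qquad\text{and}\qquad F(\widehat q_C)\le\tau-c/\sqrt n .$$

The SAGCCI embedding has this form when $\alpha\le0.1$. In the example, both $\epsilon$ and the nuisance product are zero. Hence the constant in the sampling term of their Theorem 4.6 must grow at least like $\sqrt M$, which cancels the gain from pooling.

### 4.3. Lower bound

Fix any law $P_0$ of $(W,Y)$ with a continuous score CDF, and let $q$ be a $\tau$-quantile of the score. Put
$$\tilde m(W)=P_0(R\le q\mid W),\qquad v=E_0[\tilde m(W)\{1-\tilde m(W)\}].$$
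Thus $v>0$ unless $W$ determines the coverage indicator.

**Theorem 4.4.** *For each $K$ there are $c_K>0$ and $M_0$ such that the following holds for all $M\ge M_0$, $n\ge3$, $H\ge 0$ and $L\in[0,\infty]$. For every calibration procedure, there are laws and a clustering rule satisfying Assumptions 4.1 and 4.2 for which*
$$P\Big(\mathcal E_0\ \text{ and }\ |F_1(\widehat r_1)-\tau|\ge c_K\,v\,N_{\rm eff}^{-1/2}\Big)>\frac1{10}.$$
*In these laws, every group has the $W$-marginal of $P_0$.*

The bound concerns a single prespecified group. Unlabeled surrogates cannot avoid it, even if their distribution is known. The proof also shows that a procedure which prevents undercoverage of this size must incur overcoverage of this size.

Each value of $K$ permits a different ambiguity.

1. **Two clusters.** A homogeneous population can be split so that it resembles two distinct classes. Only overall overdispersion reveals the difference.
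2. **Three clusters.** A large class can be split so that one part imitates a smaller class. Only extreme tails reveal which is the imitation.
3. **Four clusters.** A true binary class can be crossed with a decoy drawn from its posterior. The two labels are then exactly exchangeable.

### 4.4. Implementation

Algorithm 1 uses whichever source of information is largest.

**Algorithm 1: Calibration after black-box clustering**

Set $L'=\min(L,M\log K)$. Compare $H$, $nM/(1+L')$ and, if $K\in\{2,3\}$, $nM_K$.

**(a) If $H$ is largest,** use the empirical $\tau$-quantile of each cluster's fresh scores.

**(b) If $nM/(1+L')$ is largest,** use $\widehat q_C$ in each cluster $C$.

**(c) If $K=2$ and $nM_2$ is largest,** let $r_0$ be the $\tau$-quantile of the first $\lfloor n/2\rfloor$ scores of every group, pooled over all groups. From the remaining $n_2=\lceil n/2\rceil$ scores compute
$$T=\frac1M\sum_z\frac{1}{n_2(n_2-1)}\sum_{i\ne j}\{\mathbf 1(R_{zi}\le r_0)-\tau\}\{\mathbf 1(R_{zj}\le r_0)-\tau\}.$$
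If $T\le C_\star\{\epsilon+(nM_2)^{-1/2}\}^2$, use $r_0$ for all groups. Otherwise use $\widehat q_C$ in each cluster. The constant $C_\star$ depends only on $\delta$.

**(d) If $K=3$ and $nM_3$ is largest,** put $s=\min\{1/2,\sqrt{\log M/(2n)}\}$ and $N_z(r)=n\widehat F_{\{z\}}(r)$. Define
$$u_A(r)=\frac1s\bigg[\Big\{\frac1M\sum_{z\in A}(1+s)^{N_z(r)}\Big\}^{1/n}-1\bigg],\qquad
l_A(r)=\frac1s\bigg[1-\Big\{\frac1M\sum_{z\in A}(1-s)^{N_z(r)}\Big\}^{1/n}\bigg].$$
Consider all ways of merging the three clusters into disjoint sets $A$, with one threshold $r_A$ per set. Choose the sets and thresholds to minimize
$$\max_A\ \max\{|u_A(r_A)-\tau|,\ |l_A(r_A)-\tau|,\ |\widehat F_A(r_A)-\tau|\}.$$
Give $r_A$ to every group in $A$. It suffices to search over the observed scores and $-\infty$.

### 4.5. Theoretical properties

**Theorem 4.5.** *Fix $K$ and $\alpha,\delta\in(0,1)$. There are constants $C$ and $M_0$ such that, under Assumptions 4.1 and 4.2 and for all $M\ge M_0$ and $\epsilon\ge0$, Algorithm 1 has accuracy*
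$$C\big(\epsilon+N_{\rm eff}^{-1/2}\big)$$
*at level $\delta$. Only step (c) uses the value of $\epsilon$.*

Combining the two theorems gives the minimax rate.

**Corollary 4.6.** *Fix $K$, $\alpha$ and $\delta\le1/10$, and let $\epsilon=0$. Under Assumptions 4.1 and 4.2 and for large $M$, the best attainable accuracy has order $N_{\rm eff}^{-1/2}$, uniformly in $n$, $H$ and $L$. For $K\ge2$ and $M\to\infty$, the pooled rate $(nM)^{-1/2}$ is attainable if and only if*
$$\frac{H}{nM}+\frac1{1+L}$$
*stays bounded away from zero.*

The second statement follows because $M_K/M\to0$ for $K\ge2$. To recover the pooled rate, one must either hold out a constant fraction of the labels or limit the total leakage to a constant. The data split of Ding et al. (2023) is necessary in this sense. For $K\ge4$ and $H=0$, the uncorrected threshold of step (b) is already rate optimal, so no recalibration of the same fold can improve its order.

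## 5. Discussion

We have identified the coverage accuracy that can be deduced from balance and KS homogeneity when clustering and calibration share a fold. The rules in Theorem 4.4 are adversarial and know which groups are identically distributed. They therefore limit guarantees that hold for every homogeneous clustering. A procedure that knows the rule is $k$-means may do better, although Proposition 4.3 shows that it needs a correction.

The lower bounds apply to any larger model, including those with covariate shift. We have not proved matching upper bounds there, and the constants in Theorem 4.5 are not optimized for practice.

## A. Proofs

Three auxiliary lemmas are collected in Appendix A.4.

### A.1. Proof of Proposition 4.3

Choose $u\in(u_{d-1},\tau)$, where $u_0=0$. Let $F^{-1}$ be continuous, with slope $\eta\in(0,1]$ on $(0,u)$ and slope $1$ on $(u,1)$. Write the scores as $F^{-1}$ of uniform variables, and let $G_z$ be the uniform empirical process of group $z$.

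Put $\xi_z=G_z(\tau)$, $\sigma^2=\tau(1-\tau)$ and $y_z=(0,\dots,0,-\xi_z)$. Let $e_z$ be $\sqrt n$ times the difference between the empirical and population embeddings.

By Lemma A.1(i), each coordinate of $e_z$ is bounded by $\|G_z\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds every moment of this norm uniformly in $n$. The Bahadur representation (Ghosh, 1971) states that a uniform sample $u_j$-quantile equals $u_j-n^{-1/2}G_z(u_j)+o_P(n^{-1/2})$. Consequently,
$$E|e_z-y_z|^2\to\eta^2\sum_{j<d}u_j(1-u_j).$$
Fix $\eta$ so that this limit is below $\sigma^2/64$. Also $E|\xi_z|\to\sigma\sqrt{2/\pi}$ and $E\xi_z^4\to3\sigma^4$. By Chebyshev's inequality, with probability tending to one the averages over all groups satisfy
$$\operatorname{avg}|e-y|^2\le\frac{\sigma^2}{64},\quad \operatorname{avg}|\xi|\ge\frac{3\sigma}4,\quad \operatorname{avg}\xi^4\le1,\quad|\operatorname{avg}\xi|\le\frac{\sigma^3}{40}.$$

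For a partition with proportions $w_k$ and cluster means $\bar e_k$, define $b(e)=(\sum_kw_k|\bar e_k|^2)^{1/2}$. This seminorm is at most the root mean square of $e$, and $k$-means maximizes $b(e)$. Any refinement of the partition by the sign of $\xi_z$ has $b(y)\ge\operatorname{avg}|\xi|$. Hence the $k$-means partition has
$$b(y)\ge3\sigma/4-2\sigma/8=\sigma/2.$$

Jensen's inequality gives $\sum_kw_k\bar\xi_k^4\le1$, so Hölder's inequality gives $\sum_kw_k|\bar\xi_k|\ge\sigma^3/8$. Therefore some cluster $C$ has $w_k\bar\xi_k\ge c_1:=\sigma^3/(20K)$. For this cluster $\bar\xi_k\ge c_1$, and $w_k\ge c_1^2$ by Cauchy–Schwarz.

Finally, put $t=\tau-c_1/(2\sqrt n)$. Since $E|G_z(t)-\xi_z|\le\sqrt{\tau-t}\to0$,
$$\widehat F_C(F^{-1}(t))\ge t+n^{-1/2}\{c_1-o_P(1)\}.$$
The right side exceeds $\tau$ with probability tending to one, and then $F(\widehat q_C)\le t$. Take $c=c_1^2$. ∎

### A.2. Proof of Theorem 4.4

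**Tilted laws.** Let $g=\mathbf 1(R\le q)-\tilde m(W)$. For $|a|\le1/2$ define $dP_{(a)}=(1+ag)\,dP_0$. This law has the $W$-marginal of $P_0$, and its score CDF is continuous and equals $\tau+av$ at $q$. Moreover,
$$\mathrm{KL}(P_{(a)},P_{(b)})\le\chi^2(P_{(a)},P_{(b)})\le2(a-b)^2.\tag{1}$$
Let $f_a$ be the density of $P_{(a)}^n$ with respect to $P_0^n$.

Set $\theta^2=c/N_{\rm eff}$, where $c\le1/36$ is a small constant depending only on $K$. Note that $n\theta^2\le c$. Since $|g|\le1$, $E_0g=0$ and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we have the following fact.

$(\ast)$ For $a,b,a'\in[-3\theta,3\theta]$, under $P_{(a')}^n$ the variable $\Lambda=\log(f_a/f_b)$ is a sum of $n$ i.i.d. terms of size $O(\theta)$ and mean $O(\theta^2)$. In particular, $E\Lambda^2=O(n\theta^2)$.

We construct two scenarios, I and II. In each, the groups are independently assigned *classes*, which specify their laws. A rule that knows the classes then places each group in a *cell*, and clusters are formed from the cells. Within either scenario, a group's cell determines its law. One *contested* cell has law $P_{(\theta)}$ in I and $P_{(-\theta)}$ in II.

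Let $d_0$ be the total variation distance between the two joint laws of all samples $O_z$ and all cells.

**The case $K=1$ or $L<1$.** Every group has law $P_{(\theta)}$ in I and $P_{(-\theta)}$ in II. There is a single cell, divided into $K$ fixed clusters of nearly equal size. Here $N_{\rm eff}\ge nM/2$, so (1) and Pinsker's inequality give $d_0=O(\sqrt c)$.

In the remaining cases $L\ge1$.

**The case $K=2$.** In I, each group has law $P_{(\theta)}$ or $P_{(-3\theta)}$ with equal probability, and its cell is its class. The first cell is contested. In II, every group has law $P_{(-\theta)}$. The rule puts it in the first cell with probability $f_\theta/(f_\theta+f_{-3\theta})$, evaluated at $O_z$.

The conditional law of the cell given $O_z$ is the same in both scenarios, so only the laws of $O_z$ need to be compared. The one-observation likelihood ratios of $P_{(\theta)}$ and $P_{(-3\theta)}$ to $P_{(-\theta)}$ are $1\pm y$, where $y=2\theta g/(1-\theta g)$. Under $P_{(-\theta)}$, we have $Ey=0$ and $\kappa:=Ey^2\le8\theta^2$. Thus, for one group,
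$$1+\chi^2=\tfrac12\{(1+\kappa)^n+(1-\kappa)^n\}\le\cosh(n\kappa)\le e^{32n^2\theta^4}.$$
Pinsker's inequality gives $d_0\le4\sqrt M\,n\theta^2\le4c$.

**The case $K=3$.** Write $f_\pm=f_{\pm\theta}$. In I, a group has law $P_{(\theta)}$ with probability $1/3$, and then goes to cell 1. Otherwise it has law $P_{(-\theta)}$, and goes to cell 3 with probability $\min\{1,f_+/(2f_-)\}$ and to cell 2 with the remaining probability. The sub-densities of $O_z$ in cells 1, 2 and 3 are
$$\tfrac13f_+,\qquad\tfrac13(2f_--f_+)_+,\qquad\tfrac13\min(f_+,2f_-).$$
Scenario II exchanges the names of cells 1 and 3, so cell 1 is contested.

For one group, the total variation distance is
$$\tfrac13\int(f_+-2f_-)_+\le P_{(\theta)}^n\{\log(f_+/f_-)>\log2\}.$$
If $n\le\log M$, then $n\theta\le\sqrt c$, and by $(\ast)$ this probability is zero for small $c$. Otherwise $n\theta^2\le c/\log M$, and $(\ast)$ with Hoeffding's inequality bounds it by $M^{-2}$ for small $c$. Hence $d_0\le1/M$. Each cell has probability at least $(1-M^{-2})/3$.

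**The case $K\ge4$.** Each group receives a uniform class $i\in\{+,-\}$ and has law $P_{(i\theta)}$. The rule draws a decoy $j\in\{+,-\}$ with probability $f_j/(f_++f_-)$. The cell is $(i,j)$ in I and $(j,i)$ in II. The joint density of $(O_z,i,j)$ is
$$\frac{f_if_j}{2(f_++f_-)},$$
which is symmetric in $i$ and $j$. Hence $d_0=0$.

The cell $(+,-)$ is contested. By Cauchy–Schwarz, its probability is at least
$$\frac14\Big(\int\sqrt{f_+f_-}\Big)^2\ge\frac{(1-\theta^2)^n}4\ge0.24.$$
This probability is at most $1/4$, so all four cells have probability at least $0.24$. To obtain $K$ clusters, divide each cell by a fixed convention into at most $\lceil K/4\rceil\le2K/5$ nearly equal parts. For large $M$, these clusters are balanced whenever every cell has at least $0.23M$ members.

**Leakage.** The first construction has no leakage. In the others, fix the classes. Each group is then either placed deterministically or placed in one of two cells with probabilities $p$ and $1-p$. In every case $|p-1/2|\le|\Lambda|$, for a log likelihood ratio $\Lambda$ as in $(\ast)$.

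The information leaked by one group is at most
$$E\,\mathrm{KL}\{\mathrm{Ber}(p),\mathrm{Ber}(1/2)\}\le4E\Lambda^2=O(n\theta^2).$$
By independence across groups, the total is $O(Mn\theta^2)=O\{c(1+L)\}$. This is at most $L$ for small $c$, because $L\ge1$.

**Conclusion.** Let $Q_{\rm I}$ and $Q_{\rm II}$ be the laws of the cells together with everything the procedure sees. Unlabeled data have the same law in both. Given the cells, each fresh observation has tilt parameters that differ by at most $2\theta$ between the scenarios. By (1) and Pinsker's inequality,
$$\mathrm{TV}(Q_{\rm I},Q_{\rm II})\le d_0+2\theta\sqrt{KH}\le0.02$$
for small $c$ and large $M$.

Let $E$ be the event that the clusters are balanced and group 1 is in the contested cell. Then $E\subset\mathcal E_0$ in both scenarios. By the law of large numbers, $Q_{\rm I}(E)\ge0.23$ for large $M$. Therefore
$$Q_{\rm I}(E,\ \widehat r_1\ge q)+Q_{\rm II}(E,\ \widehat r_1<q)\ge0.21.$$
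On the first event, group 1 has coverage at least $\tau+\theta v$. On the second, it has coverage at most $\tau-\theta v$. One of the two probabilities exceeds $1/10$. That probability is an average over class assignments, so some fixed assignment also exceeds $1/10$. Take $c_K=\sqrt c$. ∎

### A.3. Proof of Theorem 4.5

Constants may depend on $K$, $\alpha$ and $\delta$. The largest quantity compared in Algorithm 1 is at least a constant multiple of $N_{\rm eff}$. It therefore suffices to show that each step has accuracy $C(\epsilon+\rho)$, where $\rho^{-2}$ is the quantity associated with that step. We assume $P(\mathcal E_\epsilon)>0$, since otherwise there is nothing to prove.

**Step (a).** Given $\widehat h$, the fresh scores of a cluster $C$ are i.i.d. from $\bar F_C$. On $\mathcal E_\epsilon$, this CDF is within $\epsilon$ of each member's CDF. Apply both parts of Lemma A.1 and Markov's inequality.

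**Step (b).** For a fixed balanced assignment $h$, let $S_h=\max_C\|\widehat F_C-\bar F_C\|_\infty$. Put $S_h=0$ for unbalanced assignments. Lemma A.1(ii) gives $ES_h=O((nM)^{-1/2})$. Changing one score changes $S_h$ by at most $2K/(nM)$. By the bounded differences inequality, $S_h-ES_h$ is sub-Gaussian with variance proxy $K^2/(nM)$.

We use the following bound (Russo & Zou, 2016; Xu & Raginsky, 2017, Lemma 1). If each $Z_h$ is a centered sub-Gaussian function of the data with variance proxy $\sigma^2$, and $\widehat h$ has mutual information at most $L'$ with the data, then $EZ_{\widehat h}\le\sqrt{2\sigma^2L'}$.

Leakage never exceeds $M\log K$. Hence
$$ES_{\widehat h}=O\Big(\sqrt{(1+L')/(nM)}\Big),$$
and Markov's inequality with Lemma A.1(i) finishes this step.

For the remaining steps we use the nonrandom *blocks* of Lemma A.2.

**Step (c).** Here $\rho^2=1/(n\sqrt M)$. Condition on the scores used to compute $r_0$. Put $b_z=F_z(r_0)-\tau$ and $b^2=M^{-1}\sum_zb_z^2$. The $z$-th U-statistic in $T$ has mean $b_z^2$ and variance at most
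$$\frac{b_z^2}{n_2}+\frac1{8n_2(n_2-1)}\le\frac{2b_z^2}n+\frac1{n^2}.$$
So $T$ has mean $b^2$ and variance at most $2b^2\rho^2+\rho^4$. By Chebyshev's inequality and Lemma A.1, there is $C_0=C_0(\delta)$ such that, with probability at least $1-\delta$,
$$|T-b^2|\le\tfrac12b^2+C_0\rho^2,\qquad\Big|\frac1M\sum_zb_z\Big|\le C_0\rho,\qquad\max_B\|\widehat F_B-\bar F_B\|_\infty\le C_0\rho,$$
where $B$ ranges over the blocks. Work on this event and on $\mathcal E_\epsilon$.

If there is one block, its KS diameter is at most $3\epsilon$, so $b\le3\epsilon+C_0\rho$. We choose $C_\star$ large enough that this implies $T\le C_\star(\epsilon+\rho)^2$.

If the test passes, with any number of blocks, then $b=O(\epsilon+\rho)$. Each cluster has at least $M/4$ members, so one of them has $|b_z|\le2b$. All its members therefore have $|b_z|\le2b+\epsilon$.

If the test fails, there are two blocks, and they coincide with the clusters. Lemma A.1(i) then bounds the error by $\epsilon+C_0\rho$.

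**Step (d).** Here $\rho=(nM_3)^{-1/2}$, so $\rho\ge1/n$ and $\rho\ge(nM)^{-1/2}$. Let $\Delta=C_1(\epsilon+\rho)$, where $C_1\ge5$ is large. We may assume $250\Delta<\min(\tau,1-\tau)$, since the claim is otherwise trivial.

For each block $B$, let $F_B$ be the CDF of one fixed member. All other members are within $5\epsilon$ of it. Choose nonrandom points $r_{B,j}$ with
$$F_B(r_{B,j})=\tau+j\Delta,\qquad j\in\{0,\pm3,\pm250\}.$$
For large $C_1$ and $M$, the following hold for all blocks with probability at least $1-\delta$.

1. Both $u_B(r_{B,j})$ and $l_B(r_{B,j})$ are within $\Delta$ of $\tau+j\Delta$.
2. $\|\widehat F_B-F_B\|_\infty\le\Delta$.
3. In each of the intervals $(r_{B,3},r_{B,250}]$ and $(r_{B,-250},r_{B,-3}]$, all but at most $M/12$ members of $B$ have empirical mass at least $245\Delta/2$.

Property 1 follows from Lemma A.3, and property 2 from Lemma A.1(ii). For property 3, each member gives the interval true mass at least $247\Delta-10\epsilon\ge245\Delta$. By Chebyshev's inequality, its empirical mass falls below $245\Delta/2$ with probability at most $4/(245n\Delta)\le4/(245C_1)$. Markov's inequality then bounds the number of exceptions.

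Work on this event and on $\mathcal E_\epsilon$. The blocks, with thresholds $r_{B,0}$, give the objective in step (d) a value of at most $\Delta$. Hence every selected set $A$ satisfies
$$u_A(r_A),\ l_A(r_A),\ \widehat F_A(r_A)\in[\tau-\Delta,\tau+\Delta].\tag{2}$$
We show that $|F_B(r_A)-\tau|\le250\Delta$ whenever $A$ meets a block $B$. This bounds every group's error by $251\Delta$.

*Nested sets.* Both $u_A(r)$ and $l_A(r)$ are nondecreasing in $r$. Enlarging $A$ increases $u_A$ and decreases $l_A$. If $A\subset B$, then (2) and property 1 give
$$u_B(r_A)\ge\tau-\Delta>u_B(r_{B,-3}),\qquad l_B(r_A)\le\tau+\Delta<l_B(r_{B,3}).$$
If $B\subset A$, they give
$$l_B(r_A)\ge\tau-\Delta>l_B(r_{B,-3}),\qquad u_B(r_A)\le\tau+\Delta<u_B(r_{B,3}).$$
In either case, using property 2 for the second statement,
$$r_{B,-3}<r_A<r_{B,3}\qquad\text{and}\qquad|\widehat F_B(r_A)-\tau|\le4\Delta.\tag{3}$$

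*Crossing sets.* Suppose $A$ and $B$ meet but are not nested. Since there are only three clusters, we can label them $D_1,D_2,D_3$ so that $B=D_1\cup D_2$ and $A=D_1\cup D_3$. Then $D_3$ is a block, and $D_2$ is a selected set with some threshold $r'$.

Apply (2) and (3) to the nested pair $D_3\subset A$. Since $|D_1|\ge M/6$,
$$|\widehat F_{D_1}(r_A)-\tau|\le\frac{|A|\Delta+4|D_3|\Delta}{|D_1|}\le30\Delta.$$
The nested pair $D_2\subset B$ likewise gives $|\widehat F_{D_1}(r')-\tau|\le30\Delta$, together with $r_{B,-3}<r'<r_{B,3}$. So $D_1$ has empirical mass at most $60\Delta$ between $r'$ and $r_A$.

If $r_A$ were outside $(r_{B,-250},r_{B,250})$, one of the intervals in property 3 would lie between $r'$ and $r_A$. At least half the members of $D_1$ have mass at least $245\Delta/2$ there. Thus $D_1$ would have mass at least $245\Delta/4>60\Delta$, a contradiction. ∎

### A.4. Additional technical details

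**Lemma A.1.** *(i) If $F$ is continuous and $\widehat q$ is the $\tau$-quantile of an empirical CDF $\widehat F$, then $|F(\widehat q)-\tau|\le\|\widehat F-F\|_\infty$. (ii) For $N$ independent scores with average CDF $\bar F$, we have $E\|\widehat F-\bar F\|_\infty\le4/\sqrt N$.*

*Proof.* Part (i) follows from $\widehat F(\widehat q-)\le\tau\le\widehat F(\widehat q)$ and continuity of $F$. For (ii), symmetrization bounds the expectation by $2/N$ times the expected maximum modulus of an $N$-step simple random walk. Doob's inequality bounds the latter by $2\sqrt N$. ∎

**Lemma A.2.** *Join two groups if their KS distance is at most $\epsilon$, and call the connected components blocks. If $P(\mathcal E_\epsilon)>0$, there are at most $K$ blocks. Each has at least $M/(2K)$ members and KS diameter at most $(2K-1)\epsilon$. On $\mathcal E_\epsilon$, each block is a union of clusters.*

*Proof.* On $\mathcal E_\epsilon$ each cluster is a clique, so it lies in one block. A shortest path contains at most two vertices of any clique, and hence has at most $2K-1$ edges. The number, sizes and diameters of the blocks are nonrandom, so one outcome in $\mathcal E_\epsilon$ establishes the bounds. ∎

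**Lemma A.3.** *Fix a set $B$ of at least $M/6$ groups and a threshold $r$. Suppose $F_z(r)\in[p_-,p_+]\subset[0,1]$ for all $z\in B$. For every $a\ge1$, with probability at least $1-2/a-48/\sqrt M$, both $u_B(r)$ and $l_B(r)$ lie in $[p_--C_a\rho,\ p_++C_a\rho]$. Here $\rho=(nM_3)^{-1/2}$ and $C_a$ depends only on $a$.*

*Proof.* For $N\sim\mathrm{Bin}(n,p)$, we have $E(1\pm s)^N=(1\pm sp)^n$. Since $s\le1/2$,
$$\frac{E(1\pm s)^{2N}}{(1\pm sp)^{2n}}=\Big\{1+\frac{s^2p(1-p)}{(1\pm sp)^2}\Big\}^n\le e^{ns^2}\le\sqrt M.$$
Apply Markov's inequality for an upper bound. For a lower bound, compare stochastically with i.i.d. $\mathrm{Bin}(n,p_-)$ variables and apply Chebyshev's inequality. With probability at least $1-1/a-24/\sqrt M$,
$$\frac{(1+sp_-)^n}{12}\le\frac1M\sum_{z\in B}(1+s)^{N_z(r)}\le a(1+sp_+)^n.$$
The same statement holds with $-s$ in place of $s$ and with $p_-$ and $p_+$ exchanged. Take $n$-th roots, and use $a^{1/n}-1\le(a-1)/n$ and $1-12^{-1/n}\le(\log12)/n$. The result follows because $1/(ns)\le2\rho$. ∎
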